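# Fewer Heads Than Offsets: The Head Complexity of the Spatial Gather

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial induction head predicts a cellular automaton by gathering the states of a $k$-cell neighborhood into separate residual blocks and matching them against the context. Kazemian, Xu, Thickstun and Dean build the gather either with one head per offset and no MLP, or with one head and an MLP of width $O(Vk^3)$, where $V$ is the number of states. We ask how far these costs can be reduced. We show that the least number of heads in an MLP-free gather equals, within a factor $O(V)$, a linear-algebraic parameter of the neighborhood that comes from two-server private information retrieval. For von Neumann neighborhoods of fixed radius $r$ in dimension $d$, we determine the whole tradeoff up to constant factors: a gather needs either $\min\{d^r,Vd^{\lfloor r/2\rfloor}\}$ heads or MLP width $Vk$, and either suffices. Without an MLP, binary automata need at most twelve heads at radius 1 in every dimension, $\Theta(k^{1/2})$ at radius 2, and $\Theta(k^{1/3})$ at radius 3. In fixed dimension, every neighborhood can be gathered with $O(Vk^{4/5})$ heads and no MLP. Moore neighborhoods need $\Omega(\sqrt k)$, and this gap remains open. All widths are independent of the grid volume and the horizon.

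## 1 Introduction

An *induction head* predicts the next token by finding earlier occurrences of the current context (Olsson et al., 2022). Before contexts can be compared, a first layer has to collect them. For a context of $k$ tokens, the standard attention-only solution uses $k$ heads, each copying one token into its own block of the residual stream (Edelman et al., 2024).

Kazemian, Xu, Thickstun and Dean (2026), henceforth KXTD, extend this account to cellular automata on a torus, using learned absolute positions. They call the first stage the *gather* and realize it in two ways (their Theorem 7). Construction I spends a head on each offset and needs no MLP. Construction II uses one head and an MLP of cubic width. They prove no lower bound on either resource.

One might expect Construction I to be optimal. A head returns a single average, and the value of a key cannot depend on the offset from which it is read. This suggests two questions. Does a layer without an MLP need a head for each offset? Can a few heads and a small MLP together do what neither does alone?

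We start from a device in Construction II, which puts a cell's state in the attention weight and its position in the value. KXTD use the MLP to convert positions into offsets. We obtain the offsets from cancellation between heads. Each head supplies vectors indexed by the key cell and vectors indexed by the query cell. The head count is then governed by how many such vectors are needed to span a vector indexed by the *difference* of the two cells.

**Contributions.**

- **Characterization:** The MLP-free head count is, within a factor $O(V)$, the *border split rank* of the set of offsets (Theorem 3).
- **Lower bound:** One inequality constrains heads and MLP width jointly, at any dimension and precision. It shows that Construction I is exactly optimal for large alphabets (Theorem 4).
- **Optimal tradeoff:** For von Neumann neighborhoods we determine all feasible pairs of head count and MLP width, up to constant factors. Mixing the two resources gives no further saving (Theorem 5).
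- **Arbitrary neighborhoods:** For fixed dimension and alphabet, every neighborhood admits a polynomial saving over Construction I (Theorem 6).

## 2 Related work

**Heads in induction circuits and convolutions.** One head per offset is the standard construction for Markov chains (Edelman et al., 2024; N. Rajaraman et al., 2024; D'Angelo et al., 2026) and for convolutions (Cordonnier et al., 2020). Fewer heads have been obtained by adding depth or nonlinear layers (N. Rajaraman et al., 2024; Ekbote et al., 2025), or by changing the attention mechanism (Duvvuri et al., 2026). Li et al. (2021) show by a rank argument that a $K\times K$ convolution on $C$ channels can require $\min\{K^2,C\}$ heads when positions enter only the scores. Here positions also enter the values, which makes the savings possible.

**Head lower bounds.** R. Rajaraman et al. (2026) and Hsu and Xu (2026) prove lower bounds, independent of dimension and precision, for Boolean functions computed at one query position. At a single query the gather needs only $O(V)$ heads. Its difficulty comes from serving many queries with the same keys.

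**Simultaneous messages and private retrieval.** Split rank is a real, linear version of the simultaneous-messages complexity of the generalized addressing function, also called Sum-Index (Pudlák et al., 1997; Babai et al., 2003). Our lower bound adapts the rectangle argument behind the $\Omega(\sqrt n)$ bound for that problem (see also Nisan and Wigderson, 1993). Our upper bounds use the degree-halving method of Babai et al. (2003), Woodruff and Yekhanin (2005) and Croot et al. (2017).

We could not simply quote upper bounds from this literature. The bound $n^{0.73}$ of Ambainis and Lokam (2000) uses characteristic two. For cyclic groups, the best published bound we know is $n/2^{\Omega(\sqrt{\log n})}$ (Ambainis, 1996; see Kosowski et al., 2019). The retrieval schemes of Ball et al. (2026) choose their own field and queries, whereas ours are prescribed.

**Other tools.** Selecting positions with a polynomial goes back to Alon et al. (1985), and a version for attention appears in Sanford et al. (2023). Linearizing a softmax is also a known device (for example, Giannou et al., 2023). We use almost-linear hashing as in Baran et al. (2008), and the completed square of Bluestein (1970).

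## 3 The task and the gather problem

We use the setting of KXTD and recall only the parts that we need.

### 3.1 Streams and routing sets

The grid is $\mathcal G=\mathbb Z_{W_1}\times\dots\times\mathbb Z_{W_d}$, with all $W_j\ge2$ and unit vectors $\hat u_1,\dots,\hat u_d$. The states are $0,\dots,V-1$, with $V\ge2$, and $e(v)$ is the one-hot vector of state $v$. A neighborhood $D_K\subseteq\mathcal G$ has $k$ offsets. Its *routing set* is
$$\mathcal U=D_K\cup(D_K+\hat u_d),\qquad m=|\mathcal U|,\qquad \max\{2,k\}\le m\le2k.$$
The *von Neumann* and *Moore* neighborhoods of radius $r$ are $\{\|\delta\|_1\le r\}$ and $\{\|\delta\|_\infty\le r\}$, on grids with sides at least $2r+1$.

An array of states over $T\ge2$ time steps is written as a token stream, with separators in fixed positions. Position $n$ holds a token $x_n$. It has a virtual time $\tau(n)$ and a virtual cell $\kappa(n)$, which equal $t$ and $z$ at the token of cell $(t,z)$. We assign $\tau=0$ and $\kappa=0$ to the final separator and to the optional auxiliary token at the start of the stream.

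A *query* is a position with $\tau(n)\ge1$. For a query $n$ and $\delta\in\mathcal U$, let $n_\delta$ be the position of cell $(\tau(n)-1,\kappa(n)+\delta)$. These are $m$ distinct positions preceding $n$. We need nothing else about the serialization.

### 3.2 The model

The input at position $n$ is the sum of a token embedding and a freely chosen positional embedding. A *layer* adds to it the outputs of $H$ causal softmax heads, each with linear query, key, value and output maps. It then adds the output of a ReLU MLP with $F$ hidden units, where $F=0$ means no MLP. As in KXTD, there is no layer normalization. The residual stream contains one designated block of $V$ coordinates for each $\delta\in\mathcal U$. The positional embedding may write into these blocks.

### 3.3 The gather

**Definition 1 (Gather; KXTD, Definitions G.1 and G.3).** A layer *gathers at error $\varepsilon$* if, for every array, query $n$ and offset $\delta\in\mathcal U$, block $\delta$ at position $n$ is nonnegative, has total mass at most 1, and has mass at least $1-\varepsilon$ on $x_{n_\delta}$.

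Call $(H,F)$ *feasible* if, for every $\varepsilon>0$, some layer with at most $H$ heads and $F$ hidden units gathers at error $\varepsilon$. Let $H^*$ be the least $H$ for which $(H,0)$ is feasible. Construction I gives $H^*\le m$.

The matching layer of KXTD is analyzed for $\varepsilon<1/(2k+2)$. We call a layer that gathers at such an error *accurate*.

## 4 Gathering with fewer heads: construction and optimality

### 4.1 Split rank

**Definition 2 (Split rank).** Let $U$ be a finite subset of an abelian group $\Gamma$, and let $(e_\delta)_{\delta\in U}$ be the standard basis of $\mathbb R^U$. The *split rank* $\sigma(U)$ is the least $s$ for which there are subspaces $A_z,B_z\subseteq\mathbb R^U$ of dimension at most $s$ with
$$e_\delta\in A_{z+\delta}+B_z\qquad\text{for all }z\in\Gamma,\ \delta\in U.$$
The *border split rank* $\underline\sigma(U)\le\sigma(U)$ is the least $s$ for which, for every $\eta>0$, this can be achieved up to $\ell_\infty$ error $\eta$.

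Such subspaces form a two-server private information retrieval scheme in the sense of Chor et al. (1998). To read entry $\delta$ of a database in $\mathbb R^U$, send $z+\delta$ and $z$ to the two servers, with $z$ uniform. Each server returns $s$ inner products with the database.

**Theorem 3 (Heads and split rank).** For every neighborhood on every torus,
$$\tfrac12\,\underline\sigma(\mathcal U)\ \le\ H^*\ \le\ 8(V-1)\,\underline\sigma(\mathcal U).$$
The upper bound uses heads of dimension $O(m)$ and residual width $O((\underline\sigma(\mathcal U)+V)m)\le O(m^2+Vm)$.

**Proof sketch.** Let a head put almost all its mass on the query itself, and give it large values proportional to a positional vector $w$. To first order, its output is a positional term plus a state-dependent combination of the differences $w(n_\delta)-w(n)$. Making $w$ vanish on alternate time steps leaves either the key's vector or the query's vector. A split says how to combine these into $e_\delta$. Conversely, changing one cell moves each head's output within the span of two vectors attached to the key and one attached to the query.

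*Example.* For the von Neumann neighborhood of radius 1 with sides at least 4, Construction I uses $m=4d$ heads. Four offsets lie on the last axis. The others form four families $(\delta_j)_{j<d}$, given by $\delta_j=\pm\hat u_j$ and $\delta_j=\hat u_d\pm\hat u_j$. For each family put
$$w(n)=\sum_{j<d}\kappa_j(n)\,e_{\delta_j},\qquad \kappa_j(n)\in\{0,\dots,W_j-1\}.$$
Then $w(n_{\delta_j})-w(n)$ is a nonzero multiple of $e_{\delta_j}$. Stages 2 and 3 of Appendix C, applied to $w$ and $-w$, gather the family with $2(V-1)$ heads. Adding four dedicated heads gives $8V-4$ in total, which is twelve for binary states.

### 4.2 A joint lower bound

**Theorem 4 (Heads against MLP width).** Let $X,Y\subseteq\mathcal G$ be nonempty. Suppose the differences $z'-z$, for $z'\in X$ and $z\in Y$, are distinct elements of $\mathcal U$. Every layer that gathers at error $\varepsilon<1/2$ satisfies
$$H\,(|X|+|Y|+V-2)+F\ \ge\ \frac{|X|\,|Y|\,(V-1)}{1+2m\varepsilon^2/(1-2\varepsilon)^2}.$$
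For an accurate layer the denominator is at most 2.

The proof allows each score to be any function of the two positions and their tokens. It therefore also covers relative biases and rotary embeddings.

Taking $X=\mathcal U$, $Y=\{0\}$ and $\varepsilon\to0$ gives
$$H^*\ge\frac{m(V-1)}{m+V-1}.$$
Thus Construction I is optimal within a factor 2 when $V>m$, and exactly optimal when $V\ge m^2-m+2$.

### 4.3 The optimal tradeoff for von Neumann neighborhoods

**Theorem 5 (Optimal tradeoff).** Fix $r\ge1$. Consider the von Neumann neighborhood of radius $r$ in dimension $d\ge r$, with sides at least $4r+4$, so that $k=\Theta(d^r)$. Put
$$h=\min\{d^r,\ Vd^{\lfloor r/2\rfloor}\}.$$
The following hold with constants depending only on $r$.

1. The pairs $(O(h),0)$ and $(1,O(Vk))$ are feasible.
2. Every accurate layer has $H=\Omega(h)$ or $F=\Omega(Vk)$. In particular, $H^*=\Theta(h)$.
3. Let $b=2r(r+1)+1$. On every cycle of length at least $b^d$, the one-dimensional neighborhood $\{\sum_j\delta_jb^{j-1}:\delta\in\mathbb Z^d,\ \|\delta\|_1\le r\}$ also has $H^*=\Theta(h)$.

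Parts 1 and 2 determine all feasible pairs up to constant factors. For fixed $V$, the head count is $\Theta(k^{1/2})$ at even radius and $\Theta(k^{1/2-1/(2r)})$ at odd radius. Part 3 shows that these rates already occur in dimension one.

**Proof sketch.** Divide the offsets into $3^r$ classes. On each class, a nonzero multiple of $e_\delta$ is a polynomial of degree at most $r$ in the coordinates of the key and the query. Each term has degree at most $\lfloor r/2\rfloor$ in one of the two, so the other needs only $O(d^{\lfloor r/2\rfloor})$ vectors. For the lower bound, apply Theorem 4 with $X$ and $Y$ supported on disjoint sets of axes.

### 4.4 Arbitrary neighborhoods

**Theorem 6 (General bounds).** Represent the offsets of $\mathcal U$ by integer vectors with $|\delta_j|\le W_j/2$, and let $\rho$ be the largest $|\delta_j|$. The following hold with absolute constants.

1. $H^*=O(2^dVk^{4/5})$. If all $W_j\ge(d+1)\rho$, the factor $2^d$ can be replaced by $d+1$.
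2. If all $W_j\ge4\rho$ and each offset has at most $q$ nonzero coordinates, then $(1,\,2^{q+1}(V-1)m)$ is feasible.
3. For every Moore neighborhood, including one-dimensional windows, an accurate layer has $H=\Omega(\min\{k,V\sqrt k\})$ or $F=\Omega(Vk)$.

### 4.5 Matching, and the cost of the saving

The analysis of Layer 2 in KXTD uses three properties of Layer 1: Definition 1, sub-probability blocks at the other ordinary positions, and zero blocks at the auxiliary token. Our constructions have all three. Their Theorem 9 therefore applies with our gathers. The resulting circuits predict deterministic rules exactly, and approximate the Bayes predictor arbitrarily well, whenever the queried configuration has occurred before.

Saving heads requires large values.

**Proposition 7 (Size of the values).** Suppose an MLP-free layer gathers at error $\varepsilon$. Let $D_i$ be the $\ell_\infty$ diameter of the values of head $i$, as written into the blocks. Then $\sum_iD_i\ge(1-2\varepsilon)m/2$.

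Construction I has $\sum_iD_i=m$. It is therefore optimal, up to a constant factor, among MLP-free layers with bounded values.

## 5 Conclusion

For small alphabets, the number of heads needed to gather a neighborhood depends on its additive structure and can be far below its size. We determined this number, and its tradeoff with MLP width, for von Neumann neighborhoods.

For a binary one-dimensional window we have only $\Omega(k^{1/2})\le H^*\le O(k^{4/5})$. By Theorem 3, closing this gap means solving a real linear version of the Sum-Index problem. Our lower bounds concern the gather, so they do not apply to predictors that compress the configuration without forming separate blocks. Our upper bounds concern the existence of weights, and we make no claim that training finds them.

## References

- Alon, Frankl, Rödl (1985). Geometrical realization of set systems and probabilistic communication complexity. FOCS.
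- Ambainis (1996). Upper bounds on multiparty communication complexity of shifts. STACS.
- Ambainis, Lokam (2000). Improved upper bounds on the simultaneous messages complexity of the generalized addressing function. LATIN.
- Babai, Gál, Kimmel, Lokam (2003). Communication complexity of simultaneous messages. SIAM J. Comput.
- Ball, Podolskii, Prior (2026). Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483.
- Baran, Demaine, Pătraşcu (2008). Subquadratic algorithms for 3SUM. Algorithmica.
- Bluestein (1970). A linear filtering approach to the computation of discrete Fourier transform. IEEE Trans. Audio Electroacoust.
- Chor, Goldreich, Kushilevitz, Sudan (1998). Private information retrieval. J. ACM.
- Cordonnier, Loukas, Jaggi (2020). On the relationship between self-attention and convolutional layers. ICLR.
- Croot, Lev, Pach (2017). Progression-free sets in $\mathbb Z_4^n$ are exponentially small. Ann. Math.
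- D'Angelo, Yuksel, Narashiman, Flammarion (2026). Induction heads interpolate n-grams. arXiv:2607.02800.
- Duvvuri et al. (2026). Interleaved head attention. arXiv:2602.21371.
- Edelman et al. (2024). The evolution of statistical induction heads: in-context learning Markov chains. NeurIPS.
- Ekbote et al. (2025). What one cannot, two can. arXiv:2508.07208.
- Giannou et al. (2023). Looped transformers as programmable computers. ICML.
- Hsu, Xu (2026). Attention-based representations for multi-task computation. arXiv:2608.04243.
- Kazemian, Xu, Thickstun, Dean (2026). Spatial induction heads: in-context learning of multidimensional cellular automata. arXiv:2610.09124.
- Kosowski, Uznański, Viennot (2019). Hardness of exact distance queries in sparse graphs through hub labeling. arXiv:1902.07055.
- Li, Chen, He, Hsieh (2021). Can vision transformers perform convolution? arXiv:2111.01353.
- Nisan, Wigderson (1993). Rounds in communication complexity revisited. SIAM J. Comput.
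- Olsson et al. (2022). In-context learning and induction heads. Transformer Circuits Thread.
- Pudlák, Rödl, Sgall (1997). Boolean circuits, tensor ranks, and communication complexity. SIAM J. Comput.
- N. Rajaraman, Bondaschi, Ramchandran, Gastpar, Makkuva (2024). Transformers on Markov data: constant depth suffices. arXiv:2407.17686.
- R. Rajaraman, Sundaram, Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- Sanford, Hsu, Telgarsky (2023). Representational strengths and limitations of transformers. NeurIPS.
- Woodruff, Yekhanin (2005). A geometric approach to information-theoretic private information retrieval. CCC.

## A Roadmap

Appendix B proves Theorem 4, Proposition 7 and the lower bound in Theorem 3. Appendix C turns splits into heads. Appendix D constructs the splits and involves no attention. Appendix E gives the one-head gather. Appendix F completes Theorems 5 and 6.

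## B Lower bounds

In this appendix, all values and outputs are restricted to the designated blocks.

Start from the all-zero array and change cell $(0,z')$ to a state $v\ne0$. Both arrays are trajectories of the constant rule. Let $\Delta(z,z',v)$ be the resulting change in the output at cell $(1,z)$.

**Lemma B.1 (One changed cell).** There are vectors $u_i(z')$, $o_i(z)$, $g_i(v)$ for $1\le i\le H$, and a fixed subspace $C$ of dimension at most $F$, such that
$$\Delta(z,z',v)\in C+\operatorname{span}\{u_i(z')-o_i(z),\ g_i(v):1\le i\le H\}.$$

*Proof.* On the zero array, let $u_i(z')$ be head $i$'s value at $(0,z')$, and let $o_i(z)$ be its output at $(1,z)$. Embeddings are additive, so the change adds to this value a vector $g_i(v)$ that does not depend on $z'$.

Suppose the key's unnormalized weight changes from $a$ to $a'$. The other weights are unchanged, so the normalizer changes from $Z$ to $Z'=Z-a+a'$. The head's output changes by
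$$\frac{Zo_i-au_i+a'(u_i+g_i)}{Z'}-o_i=\frac{(a'-a)(u_i-o_i)+a'g_i}{Z'}.$$
The query's embedding is unchanged. The change in the MLP's output lies in the column space $C$ of its output matrix. ∎

*Proof of the lower bound in Theorem 3.* Take $F=0$ and $v=1$, and keep only coordinate 1 of each block. Then $\Delta(z,z+\delta,1)$ is within $2\varepsilon$ of $e_\delta$. By Lemma B.1 it lies in $A_{z+\delta}+B_z$, where
$$A_{z'}=\operatorname{span}\{u_i(z'),g_i(1)\}_i,\qquad B_z=\operatorname{span}\{o_i(z)\}_i.$$
Since $\varepsilon$ is arbitrary, $\underline\sigma(\mathcal U)\le2H^*$. ∎

*Proof of Theorem 4.* Put $R=|X||Y|(V-1)$. Form an $R\times R$ matrix with rows and columns indexed by $(X-Y)\times\{1,\dots,V-1\}$. Row $(z'-z,v)$ is $\Delta(z,z',v)$ restricted to these coordinates. This is well defined because the differences are distinct.

*Upper bound on the rank.* For each head, the vectors $u_i(z')-o_i(z)$ are differences among $|X|+|Y|$ points, and there are $V-1$ vectors $g_i(v)$. By Lemma B.1, the rank is at most $H(|X|+|Y|+V-2)+F$.

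*Lower bound on the rank.* Each diagonal entry is at least $1-2\varepsilon$. Within one block, the off-diagonal part of a row is the difference of two nonnegative vectors of mass at most $\varepsilon$. Its squared norm is therefore at most $2\varepsilon^2$.

Divide each row by its diagonal entry to obtain $M$, and put $\xi=\varepsilon/(1-2\varepsilon)$. Then $\operatorname{tr}M=R$, and the squared Frobenius norm is at most $R(1+2m\xi^2)$. The trace is at most the sum of the singular values, so Cauchy–Schwarz gives
$$\operatorname{rank}M\ge\frac{R}{1+2m\xi^2}.$$
For an accurate layer, $\xi<1/(2k)\le1/m$. Hence $2m\xi^2\le2/m\le1$. ∎

*Proof of Proposition 7.* Draw the states at step 0 uniformly and independently from $\{0,1\}$, set all later states to 0, and fix a query $n$ at step 1. Let $x^\delta$ be the array with the state at $n_\delta$ flipped. Let $\alpha_{i,\delta}(x)$ be the mass that head $i$ puts on $n_\delta$.

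The normalized average over the other keys is the same for $x$ and $x^\delta$. On $x$, the head's output is within $D_i\alpha_{i,\delta}(x)$ of that average, and likewise on $x^\delta$. The flip changes block $\delta$ by at least $1-2\varepsilon$, so
$$1-2\varepsilon\le\sum_iD_i\bigl(\alpha_{i,\delta}(x)+\alpha_{i,\delta}(x^\delta)\bigr).$$
Take expectations, noting that $x$ and $x^\delta$ have the same law. Then sum over $\delta$ and use $\sum_\delta\alpha_{i,\delta}(x)\le1$. ∎

## C From splits to heads

**Lemma C.1 (Linearized head).** Let $w$ assign a vector to each position. Let $c(n,\delta)\ge0$ be given for queries $n$ and $\delta\in\mathcal U$, and let $\phi$ be a positive function on states. For every $\eta>0$ there are $K>0$ and a head whose output at $n$, on every array, is within $\eta$ of
$$Kw(n)+\sum_{\delta\in\mathcal U}c(n,\delta)\,\phi(x_{n_\delta})\,\bigl(w(n_\delta)-w(n)\bigr).\tag{1}$$
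The sum is omitted when $n$ is not a query. The head has query–key dimension $O(m)$ and uses $O(m)$ positional coordinates besides $w$. Finitely many choices of $\phi$ can share these coordinates.

*Proof.* Let $S_n$ consist of $n$ and, if $n$ is a query, the positions $n_\delta$ with $c(n,\delta)>0$. Choose a polynomial $I_n$ of degree at most $m$ that vanishes at $n$ and equals $\log(c(n,\delta)/K)$ at each $n_\delta\in S_n$. Set $\phi=1$ on tokens that are not states.

Give key $n'$ the value $Kw(n')$ and the score
$$I_n(n')-\Lambda\prod_{p\in S_n}(n'-p)^2+\log\phi(x_{n'})-\tau(n')\log\phi(x_n).$$
The first two terms form a polynomial in $n'$ of degree at most $2m+2$. The query stores its coefficients, and the key stores $1,n',\dots,(n')^{2m+2}$ and $\tau(n')$. Since $\log\phi$ is linear in the token's one-hot vector, the score is a query–key product of dimension $2m+5$.

As $\Lambda\to\infty$, the mass outside $S_n$ tends to zero. Because $\tau(n_\delta)=\tau(n)-1$, the last term of the score cancels the dependence on the query's own token. The weight of $n_\delta\in S_n$ relative to that of $n$ is exactly $c(n,\delta)\phi(x_{n_\delta})/K$. The limiting output is therefore
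$$Kw(n)+\frac{\sum_\delta c(n,\delta)\phi(x_{n_\delta})\bigl(w(n_\delta)-w(n)\bigr)}{1+K^{-1}\sum_\delta c(n,\delta)\phi(x_{n_\delta})}.$$
There are finitely many arrays and positions. Choose $K$ large, and then choose $\Lambda$ large. ∎

*Proof of the upper bound in Theorem 3.* Let $s=\underline\sigma(\mathcal U)$ and $0<\varepsilon<1$. Take a split of dimension $s$ with a small error $\eta$.

*Stage 1: differences.* Choose $2s$ maps $g:\mathcal G\to\mathbb R^{\mathcal U}$ such that, at each $z$, the first $s$ span $A_z$ and the others span $B_z$. For each $g$, each sign and each parity $\pi$, define
$$w(n)=\pm\,\mathbf 1[\tau(n)\equiv\pi \bmod 2]\;g(\kappa(n)).$$
At a query $n$, one parity gives $w(n_\delta)-w(n)=\pm g(\kappa(n)+\delta)$, and the other gives $\mp g(\kappa(n))$. For these $8s$ maps there are therefore coefficients $c_w(n,\delta)\ge0$ such that
$$f_{n,\delta}=\sum_wc_w(n,\delta)\bigl(w(n_\delta)-w(n)\bigr)$$
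is within $\eta$ of $e_\delta$.

*Stage 2: states.* For each $w$ and each state $v\ne0$, apply Lemma C.1 with $c_w$ and $\phi_v(x)=1+\mathbf 1[x=v]$. Use the output map $y\mapsto y\otimes(e(v)-e(0))$. At a query, the expressions (1) for these $8s(V-1)$ heads sum to a function of position plus
$$\sum_\delta f_{n,\delta}\otimes\bigl(e(x_{n_\delta})-e(0)\bigr).$$
Take $\eta$ and the errors of the heads small enough. The total output is then within $\varepsilon/(4V)$, in each coordinate, of
$$\beta(n)+\sum_\delta e_\delta\otimes e(x_{n_\delta}),$$
where $\beta$ depends only on position. At other positions the same holds without the sum.

*Stage 3: normalization.* Scale the outputs by $1-\varepsilon/2$. Let the positional embedding subtract $(1-\varepsilon/2)\beta(n)$ and add $\varepsilon/(4V)$ to each block coordinate. Every block is now nonnegative and has mass at most 1. At a query, it has mass at least $1-\varepsilon/2$ on the correct state. The auxiliary token attends only to itself, so its positional embedding can cancel its blocks exactly.

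The positional table uses $O(m)$ coordinates for each $w$ and $Vm$ for Stage 3. The tokens and blocks use $O(Vm)$ more. ∎

## D Constructing splits

### D.1 Transferring splits between groups

**Lemma D.1.**

(a) Split rank is monotone under inclusion, subadditive under unions, and invariant under translation.

(b) Let $U\subseteq\Gamma$ and $U'\subseteq\Gamma'$. Let $\pi:U'\to U$ and $\iota_1,\dots,\iota_c:\Gamma\to\Gamma'$ be arbitrary maps. Suppose that for every $z\in\Gamma$ and $\delta\in U$, some $i$ satisfies $\iota_i(z+\delta)-\iota_i(z)\in\pi^{-1}(\delta)$. Then $\sigma(U)\le c\,\sigma(U')$.

*Proof.* For (a), respectively delete coordinates, add subspaces, and reindex the $A_z$. For (b), let $\Phi e_{\delta'}=e_{\pi(\delta')}$. Put $A_z=\sum_i\Phi A'_{\iota_i(z)}$ and $B_z=\sum_i\Phi B'_{\iota_i(z)}$. ∎

For $a\in\mathbb Z^d$, the *chart* $\iota_a$ sends $z\in\mathcal G$ to its representative in $\prod_j[a_j,a_j+W_j)$. Let $\delta$ be an integer vector. Coordinate $j$ of $\iota_a(z+\delta)-\iota_a(z)$ equals $\delta_j$ unless the step *crosses the seam*. This means that one of the $|\delta_j|$ integers in
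$$\bigl(\min\{z_j,z_j+\delta_j\},\ \max\{z_j,z_j+\delta_j\}\bigr]$$
is congruent to $a_j$ modulo $W_j$.

**Lemma D.2 (Unwrapping).** Let $\widetilde U\subset\mathbb Z^d$ represent $U\subseteq\mathcal G$, with $|\delta_j|\le\min\{\rho,W_j/2\}$. Then $\sigma(U)\le2^d\sigma(\widetilde U)$. If all $W_j\ge(d+1)\rho$, then $\sigma(U)\le(d+1)\sigma(\widetilde U)$.

*Proof.* For the first bound, use all charts with $a_j\in\{0,\lfloor W_j/2\rfloor\}$. A step crosses at most one of the two seams on each axis. For the second, use $a=(i\rho,\dots,i\rho)$ for $0\le i\le d$. On each axis, a step crosses the seam of at most one of these charts. In both cases some chart has no crossing, so Lemma D.1(b) applies. ∎

### D.2 Halving the degree

Work in the algebra $\mathbb R[y_1,\dots,y_D]/(y_1^2,\dots,y_D^2)$, with basis $y^S=\prod_{j\in S}y_j$. For $a\in\mathbb R^D$, put $L_a=\sum_ja_jy_j$.

**Lemma D.3.** Suppose $a,b\in\mathbb R^D$ differ exactly on a set $J$ of $q$ coordinates. Then $y^J$ is a linear combination of the elements
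$$y^SL_a^{q-|S|}\quad\text{and}\quad y^SL_b^{q-|S|},\qquad S\subseteq J,\ |S|\le q/2.$$

*Proof.* Put $\gamma=L_b-L_a$. Then $\gamma^q=q!\prod_{j\in J}(b_j-a_j)\,y^J$ is a nonzero multiple of $y^J$. It is also a combination of the products $L_a^iL_b^{q-i}$.

If $q-i\le q/2$, substitute $L_b=L_a+\gamma$. Otherwise substitute $L_a=L_b-\gamma$. Only terms $\gamma^jL_a^{q-j}$ and $\gamma^jL_b^{q-j}$ with $j\le q/2$ remain. Finally, $\gamma^j$ is a combination of the $y^S$ with $S\subseteq J$ and $|S|=j$. ∎

**Corollary D.4.** The von Neumann neighborhood of radius $r$ has split rank at most $3^r(d+1)^{\lfloor r/2\rfloor}$, both in $\mathbb Z^d$ and on every torus with sides at least $2r+1$.

*Proof.* Classify offsets by the ordered list of their nonzero entries. There are $2\cdot3^{i-1}$ lists of norm $i\ge1$, and hence at most $3^r$ classes. Within a class, the supports have a common size $q\le r$ and determine the offsets.

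For one class, let $\Phi$ send $y^{\operatorname{supp}\delta}$ to $e_\delta$ and all other monomials to zero. On a torus, identify each cell with a fixed integer representative. Put
$$A_z=B_z=\Phi\operatorname{span}\{y^SL_z^{q-|S|}:|S|\le q/2\}.$$
The dimension is at most $(d+1)^{\lfloor r/2\rfloor}$. The cells $z$ and $z+\delta$ differ exactly on $\operatorname{supp}\delta$, so Lemma D.3 gives $e_\delta\in A_{z+\delta}+B_z$. Sum over the classes. ∎

### D.3 Arbitrary sets of offsets

**Lemma D.5.** Every set $U$ of $m$ points in $\mathbb Z^d$ has $\sigma(U)=O(m^{4/5})$, with an absolute constant.

*Proof.* Let $t\ge1$ be least with $16\cdot2^{8t}\ge8m$. Choose a prime $p$ between $16\cdot2^{8t}$ and $32\cdot2^{8t}$, so that $p=O(m)$. We first split the whole group $\mathbb Z_p$ and then hash $U$ into it.

*Stage 1: a graph with small subspaces.* Consider subsets $a$ and $b$ of $\{1,\dots,10t\}$ of sizes $4t$ and $6t$, identified with their indicator vectors. Call $(a,b)$ an edge if $a\subset b$. Each side has $M=\binom{10t}{4t}$ vertices, each of degree $Q=\binom{6t}{2t}$. Define
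$$B_a=\operatorname{span}\{y^SL_a^{2t-|S|}:S\cap a=\emptyset,\ |S|\le t\},$$
$$A_b=\operatorname{span}\{y^SL_b^{2t-|S|}:S\subseteq b,\ |S|\le t\}.$$
Lemma D.3 gives $y^{b\setminus a}\in A_b+B_a$ on every edge. Both dimensions are at most $s=\sum_{i\le t}\binom{6t}i$. The entropy bounds for binomial coefficients give
$$s\le\Bigl(\frac{6^6}{5^5}\Bigr)^t,\qquad Q\ge\frac{(3^6/2^4)^t}{6t+1},\qquad M\ge\frac{2^{9.7t}}{10t+1},\qquad MQ=\binom{10t}{2t}\binom{8t}{4t}\le2^{16t}.$$
In particular, $s/Q\le(6t+1)(4/5)^{5t}$ and $p=O(M)$.

*Stage 2: mapping the graph into $\mathbb Z_p$.* Let $\varphi:\mathbb Z^{10t}\to\mathbb Z_p$ be a uniformly random homomorphism. The image of an edge is $(\varphi(a),\varphi(b))$. Fix an edge $(a,b)$ and consider another edge $(a',b')$.

If $a-a'$ and $b-b'$ are linearly independent modulo $p$, the two images coincide with probability $p^{-2}$. Otherwise they coincide with probability $1/p$. The entries of these vectors lie in $\{0,\pm1\}$, so dependence requires one of
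$$a'=a,\qquad b'=b,\qquad b'-a'=b-a,\qquad a'+b'=a+b.$$
The last condition forces the edges to be equal. The others hold for at most $2Q+\binom{8t}{4t}\le3\cdot2^{8t}$ edges. Thus $(a,b)$ shares its image with probability at most $1/256+3/16$.

Call a vertex *heavy* if more than $16M/p$ other vertices on its side have the same image. By Markov's inequality, this has probability at most $1/16$. Since $1/256+5/16<1/2$, we can fix $\varphi$ so that at least half the edges have an unshared image and no heavy endpoint. Their images form a set $E\subseteq\mathbb Z_p^2$ with $|E|\ge MQ/2$.

*Stage 3: covering all pairs.* For a translate $E+(u,u')$, define $\Phi y^J=e_{\varphi(J)+u'-u}\in\mathbb R^{\mathbb Z_p}$. Give each $z\in\mathbb Z_p$ the subspaces
$$\sum_{b:\ \varphi(b)+u'=z}\Phi A_b\qquad\text{and}\qquad\sum_{a:\ \varphi(a)+u=z}\Phi B_a,$$
omitting heavy vertices. Their dimensions are at most $(1+16M/p)s=O(Ms/p)$. For every pair $(z,z')$ in the translate, $e_{z'-z}$ lies in the sum of the first subspace at $z'$ and the second at $z$.

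By a union bound, $\lceil2p^2\ln p/|E|\rceil$ random translates cover $\mathbb Z_p^2$ with positive probability. Adding their subspaces gives
$$\sigma(\mathbb Z_p)=O\Bigl(\frac{p^2\log p}{MQ}\cdot\frac{Ms}p\Bigr)=O\bigl(p\,t^2(4/5)^{5t}\bigr)=O(p^{4/5}).$$
The last step uses $(4/5)^{25}<2^{-8}$.

*Stage 4: hashing the offsets.* For $\theta$ uniform in $[0,1)^d$, put $\iota(z)=\lfloor p\langle\theta,z\rangle\rfloor\bmod p$. For every $z$,
$$\iota(z+\delta)-\iota(z)\in I_\delta:=\{\iota(\delta),\iota(\delta)+1\}.$$
For $\delta\ne\delta'$, the sets $I_\delta$ and $I_{\delta'}$ meet only if $\langle\theta,\delta-\delta'\rangle$ is within $2/p$ of an integer. This has probability $4/p$. Since $p\ge8m$, some $\theta$ makes the sets $I_\delta$ pairwise disjoint on a subset $U_1$ containing at least half of $U$.

Apply Lemma D.1 with $U'=\bigcup_{\delta\in U_1}I_\delta$ and with $\pi$ equal to $\delta$ on $I_\delta$. This gives $\sigma(U_1)\le\sigma(\mathbb Z_p)=O(m^{4/5})$. Repeat the argument on $U\setminus U_1$ and sum the geometric series. ∎

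## E One head and an MLP of linear width

*Proof of Theorem 6(2).*

*Stage 1: the head.* Put $\lambda=16mV$. Use one value coordinate for each pair $(\delta,a)$, where $\delta\in\mathcal U$, $a_j\in\{0,2\rho\}$ on the support of $\delta$, and $a_j=0$ elsewhere. There are at most $2^qm$ pairs. Apply Lemma C.1 with
$$w_{\delta,a}(n)=\lambda^{2\langle\delta,\iota_a(\kappa(n))\rangle-\tau(n)},\qquad c(n,\delta')=\lambda^{-\|\delta'\|_2^2},\qquad\phi(x)=x+1.$$

*Stage 2: isolating an offset.* Fix a query $n$ with cell $z$, and fix $\delta$. Since $W_j\ge4\rho$, the integers in $(z_j-\rho,z_j+\rho]$ miss one of the residues $0$ and $2\rho$. We can therefore choose one *active* $a$ such that no offset crosses a seam on an axis in the support of $\delta$. For this $a$ and every $\delta'\in\mathcal U$,
$$w_{\delta,a}(n_{\delta'})=\lambda^{2\langle\delta,\delta'\rangle+1}\,w_{\delta,a}(n).$$
Put $\mu=\lambda^{\|\delta\|_2^2+1}w_{\delta,a}(n)$. Completing the square, coordinate $(\delta,a)$ of the sum in (1) equals
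$$\mu\sum_{\delta'}(x_{n_{\delta'}}+1)\Bigl(\lambda^{-\|\delta-\delta'\|_2^2}-\lambda^{-1-\|\delta\|_2^2-\|\delta'\|_2^2}\Bigr).$$
This is within $2mV\mu/\lambda=\mu/8$ of $\mu(x_{n_\delta}+1)$. Let $\mu_0$ be the least $\mu$ that occurs, and take $\eta=\mu_0/8$ in Lemma C.1. The head's coordinate $y$ is then within $\mu/4$ of $Kw_{\delta,a}(n)+\mu(x_{n_\delta}+1)$.

*Stage 3: thresholds.* For each $(\delta,a)$ and each $1\le v<V$, store a threshold $\theta$ in the positional table. When $a$ is active, take $\theta=Kw_{\delta,a}(n)+\mu(v+\tfrac12)$. Otherwise, and at positions that are not queries, take $\theta$ above every possible $y$.

With $G=4/\mu_0$, the difference
$$\operatorname{ReLU}(G(y-\theta))-\operatorname{ReLU}(G(y-\theta)-1)$$
equals $\mathbf 1[x_{n_\delta}\ge v]$ for the active $a$, and zero otherwise. The identity
$$e(x)=e(0)+\sum_{v\ge1}\mathbf 1[x\ge v]\,\bigl(e(v)-e(v-1)\bigr)$$
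now gives each block exactly, with $e(0)$ supplied at queries by the positional embedding. This uses at most $2^{q+1}(V-1)m$ hidden units and residual width $O(2^qVm)$. ∎

## F Proofs of Theorems 5 and 6

We first record a consequence of Theorem 4. If $|X|\ge|Y|$, an accurate layer satisfies $H(2|X|+V)+F\ge|X||Y|V/4$. Hence
$$F\ge\tfrac18|X||Y|V\qquad\text{or}\qquad H\ge\tfrac1{24}\min\{|X||Y|,\ V|Y|\}.\tag{2}$$

*Proof of Theorem 5.*

*Part 1.* Corollary D.4 and Lemma D.1(a) give $\sigma(\mathcal U)\le2\cdot3^r(d+1)^{\lfloor r/2\rfloor}$. Theorem 3 and the bound $H^*\le m$ then give $H^*=O(h)$. The one-head claim is Theorem 6(2), proved in Appendix E, with $\rho=q=r+1$.

*Part 2.* Choose $r$ disjoint groups of $g=\lfloor d/r\rfloor$ axes. Let $X$ consist of the sums of one unit vector from each of the first $\lceil r/2\rceil$ groups. Define $-Y$ in the same way from the remaining groups, with $Y=\{0\}$ when $r=1$. The differences are distinct and have norm $r$. Since $|X||Y|=g^r$ and $|Y|=g^{\lfloor r/2\rfloor}$, the claim follows from (2).

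*Part 3.* The map $\delta\mapsto\sum_j\delta_jb^{j-1}$ is injective on the ball of radius $r$, and its values have absolute value below $b^d/2$. The sets of Part 2 therefore give the same lower bound on the cycle.

For the upper bound, Lemma D.2 lets us work in $\mathbb Z$ at the cost of a factor 2. For $0\le i\le r$, let $\iota_i(z)\in\mathbb Z^d$ be the base-$b$ digits of $z+t_i$ modulo $b^d$, where
$$t_i=2ri(1+b+\dots+b^{d-1}).$$
Call a digit *safe* if it lies in $[r,b-r)$. If all digits on the support of $\delta$ are safe, adding $\sum_j\delta_jb^{j-1}$ causes no carry and changes $\iota_i(z)$ by exactly $\delta$.

Digit $j$ is unsafe exactly when $(z+t_i)/b^j$ lies in the arc $[-r/b,r/b)$ modulo 1. As $i$ increases, this point moves by equal steps of length
$$\frac{2r(1+b+\dots+b^{j-1})}{b^j}\in\Bigl[\frac{2r}b,\ \frac1{r+1}\Bigr).$$
At most one of the $r+1$ points therefore lies in the arc. The support has at most $r$ elements, so some $i$ makes all its digits safe. Lemma D.1 and Corollary D.4 give split rank $O(d^{\lfloor r/2\rfloor})$, and we conclude as in Part 1. ∎

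*Proof of Theorem 6.* Part 1 follows from Lemmas D.2 and D.5, Theorem 3 and $m\le2k$. Part 2 was proved in Appendix E.

For Part 3, let $X$ range over $\{-r,\dots,r\}$ on each of the first $\lfloor d/2\rfloor$ axes. Let $Y$ do the same on the next $\lfloor d/2\rfloor$ axes. If $d$ is odd, put $t=\lfloor\sqrt{2r+1}\rfloor$. The last coordinate then ranges over $\{-r+ti:0\le i<t\}$ in $X$ and over $\{-i:0\le i<t\}$ in $Y$. All other coordinates are zero.

The differences are distinct elements of the Moore neighborhood, and $|X|=|Y|\ge\sqrt k/2$. The claim follows from (2). ∎
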